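# An intrinsic obstruction to the controllability of nonlinear wave equations with generic bilinear potentials on aperiodic manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a semilinear wave equation on a closed manifold of dimension $d\ge2$, with an entire nonlinearity vanishing at $0$ and finitely many control terms $u_j(t)B_j(x)\psi$. Under a spectral condition on the potentials $B_j$, we prove two results. First, an $L^1$ control which steers a nonzero analytic state to an analytic state must vanish. Second, the attainable set of a smooth state is meager in every Fréchet space of states in which finite sums of eigenfunctions are dense. Thus, in contrast with dimension one, the Ball–Marsden–Slemrod obstruction survives a change of state space. If the closed geodesics have measure zero, the condition holds almost surely for sufficiently regular Gaussian potentials with power-law spectrum, and the first result also holds for generic $C^\infty$ potentials.

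## 1. Introduction and main results

### 1.1. Introduction

Ball, Marsden and Slemrod [BMS] showed that a linear equation with a bounded bilinear control operator can only reach a countable union of compact sets. Boussaïd, Caponigro and Chambrion [BCC] extended this to $L^1$ and measure controls. Chambrion and Thomann [CT1] extended it to nonlinear equations, including the Sine-Gordon and cubic wave equations (see also [CT2, Di]).

As stressed in [BL, Section 1.4.1] and [CT1], such a theorem may only reflect a bad choice of state space. This is what happens in dimension one. For the Neumann wave equation on an interval with a generic potential, Beauchard [Be] proved that the equilibrium $(1,0)$ can be steered to a whole neighborhood of itself in a space of $H^3\times H^2$ type, on which the control operator is unbounded. Beauchard and Laurent [BL] obtained a nonlinear version.

In higher dimension the moment method behind these results fails, although approximate controllability may hold [Po, BPP]. The negative results that we know of concern particular state spaces, as in the compactness theorems above and the entropy arguments of [Sh, NN], or linearized systems [BCKL]. They leave open whether a better space would restore exact controllability. We show that, for typical potentials on manifolds with few closed geodesics, it does not.

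We study the system

$$
\partial_t^2\psi-\Delta\psi+F(\psi)=\sum_{j=1}^q u_j(t)B_j(x)\psi,\qquad (\psi,\partial_t\psi)(0)=\Psi_0=(\psi_0,\psi_1), \tag{1.1}
$$

under the following standing assumption.

**Assumption 1.1.**

1. $M$ is a smooth compact connected Riemannian manifold without boundary, of dimension $d\geq 2$.
2. $F$ is an entire function, real on $\mathbf R$, with $F(0)=0$.
3. The potentials $B_j$ are real and belong to $H^s(M)$ for some $s>d/2$.

### 1.2. Notations

Let $\Lambda=(1-\Delta)^{1/2}$, and let $(e_k)$ be a real orthonormal basis with $\Lambda e_k=\lambda_ke_k$. We write $\Pi_J=\mathbf 1_J(\Lambda)$, $\|f\|_{H^s}=\|\Lambda^sf\|_{L^2}$ and $X^s=H^{s+1}\times H^s$. We denote by $\mathcal P$ the space of states whose two components are finite combinations of the $e_k$. Capital letters denote states, as in $\Psi=(\psi,\partial_t\psi)$.

A *control* is a finite $\mathbf R^q$-valued measure $u$ on an interval $[0,T]$, for instance an $L^1$ function. Set $K(\psi)=\psi-F(\psi)$ and $S(t)=\Lambda^{-1}\sin(t\Lambda)$. A *trajectory* is a function $\psi\in C([0,T];H^s)$, with $\Psi_0\in X^s$ for some $s>d/2$, such that

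$$
\psi(t)=\cos(t\Lambda)\psi_0+S(t)\psi_1+\int_0^tS(t-\tau)K(\psi(\tau))\,d\tau+\sum_j\int_{[0,t]}S(t-\tau)B_j\psi(\tau)\,du_j(\tau). \tag{1.2}
$$

Its *final state* is $(\psi(T),\partial_t\psi(T+))$, which includes the effect of a possible atom at $T$. The attainable set $\mathcal A(\Psi_0)$ is the set of all final states, over all $T\ge0$ and all controls.

### 1.3. Main results

**Definition 1.2.** A state is *analytic* if it is the Cauchy datum at $0$ of a solution of $\varphi''+\Lambda^2\varphi=K(\varphi)$ which is holomorphic on a complex disc centered at $0$, with values in $H^s(M;\mathbf C)$ for some $s>d/2$.

Since $\varphi=\Lambda^{-2}(K(\varphi)-\varphi'')$, the same then holds for every $s$. Equilibria and constant states are analytic. If $M$ is a real-analytic Riemannian manifold, every pair of real-analytic functions is an analytic state, by the Cauchy–Kovalevskaya theorem. In that case, and also when $F$ is linear, all the elements of $\mathcal P$ are analytic.

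Our condition on the potentials says that their high frequencies are evenly spread.

**Definition 1.3.** Let $\sigma>d/2+2$ and $W_j=\Lambda^\sigma B_j$. The family $B=(B_1,\dots,B_q)$ is *diffuse of order $\sigma$* if there are finite positive measures $\mu_j$, each with support $M$, such that

$$
\lim_{N\to\infty,\ N\in\mathbf N}\big\langle \Pi_{N+J}(e_kW_i),\Pi_{N+J}(e_lW_j)\big\rangle=\delta_{ij}\,|J|\int_Me_ke_l\,d\mu_j \tag{1.3}
$$

for all $i,j,k,l$ and all intervals $J=[r,r')\subset[0,1)$ with rational endpoints.

Diffuse potentials belong to $H^{\sigma-1}$ but not to $H^\sigma$. The control operators are therefore unbounded on $X^\sigma$, as in [Be, BL].

**Theorem 1.4.** *Let $B$ be diffuse. If the initial and final states of a trajectory are analytic, then $\psi\,u_j=0$ for every $j$, so that $\psi$ solves the uncontrolled equation. If moreover $\Psi_0\neq0$ and $u\in L^1$, then $u=0$.*

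There is no restriction on the time or on the size of the control. In particular, two distinct equilibria cannot be joined, and a trajectory which leaves an equilibrium never returns to it.

**Theorem 1.5.** *Let $B$ be diffuse of order $\sigma$, and let $\Psi_0\in X^{\sigma+1}$. Let $Y$ be a Fréchet space continuously embedded in $\mathcal D'(M)^2$, such that $\mathcal P\subset Y$ and $Y\cap X^{\sigma+1}$ is dense in $Y$. Then $\mathcal A(\Psi_0)\cap Y$ is meager in $Y$.*

This covers all the spaces $H^r\times H^{r'}$, and every Fréchet space of smooth states containing $\mathcal P$, however strong its topology. The equation need not be well posed in $Y$.

We call $M$ *aperiodic* if the closed geodesics form a null subset of the unit cotangent bundle. This holds for flat tori, in negative curvature, and for generic metrics.

**Theorem 1.6.** *Assume that $M$ is aperiodic.*

*(i) Let $\alpha>d+3/2$, $\varepsilon\ne0$ and $B^0_j\in C^\infty(M)$, and let $\gamma_{j,k}$ be independent standard Gaussian variables. Almost surely, the family*

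$$
B_j=B_j^0+\varepsilon\sum_k\gamma_{j,k}\lambda_k^{-\alpha}e_k
$$

*is diffuse of order $\sigma=\alpha-(d-1)/2$. Hence Theorems 1.4 and 1.5 apply to it.*

*(ii) Given $F$, the conclusion of Theorem 1.4 holds for every $B$ in a residual subset of $C^\infty(M)^q$.*

*(iii) Let $B$ be as in (ii), and suppose that $M$ is real-analytic or that $F$ is linear. For every analytic state $\Psi_0$, the set $\mathcal A(\Psi_0)\cap Y$ is meager in every Fréchet space $Y\hookrightarrow\mathcal D'(M)^2$ in which $\mathcal P$ is a dense subspace.*

An explicit diffuse potential is given in Section 3.2.

The idea of the proof is that the high-frequency waves which a diffuse potential emits at different times are asymptotically orthogonal, so they cannot cancel. The two end states then bound the control, up to lower-order terms. Applying this bound to all time derivatives shows that the control, extended by zero, is analytic. The times at which $\psi(t)$ vanishes identically, where the bound degenerates, need separate care.

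Several ingredients have antecedents. Lemma 2.1 is a multidimensional analogue of the hidden regularity of [BL]. Smooth data give smooth HUM controls for linear equations [DL, EZ], and high-frequency estimates yield analyticity in time in [HR, JL]. The infinite codimension in Section 2.5 recalls the short-time, small-control result of [Be].

**Remark 1.7.** "Analytic" cannot be replaced by "smooth" in Theorem 1.4. Differentiating the equation in time shows that a control in $C_c^\infty(0,T)$ sends smooth states to smooth states. We do not treat manifolds with boundary, nor the control term $uB\,\partial_t\psi$ which also appears in [CT1].

## 2. Obstructions for diffuse potentials

Except in Section 2.4, $B$ is diffuse of order $\sigma$ throughout this section.

### 2.1. Estimates for the linear equation

By (1.3), for all $k$ and $j$,

$$
\sup_N\|\Pi_{[N,N+1)}(e_kW_j)\|_{L^2}<\infty. \tag{2.1}
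$$

One of the $e_k$ is constant, so this applies to $W_j$, and $W_j\in H^{-1}$. We shall also use the elementary inequality

$$
\sum_{N}\sup_{[N,N+1]}|f|^2\le C\|f\|^2_{H^1(\mathbf R)}. \tag{2.2}
$$

Let $I=[t_-,t_+]$. Functions of time are extended by zero outside $I$ when we take their Fourier transform or their $H^{-1}(\mathbf R)$ norm. For $g=(g_1,\dots,g_q)$, define

$$
\mathcal Lg=\sum_j\int_Ie^{-it\Lambda}\big(g_j(t)W_j\big)\,dt .
$$

**Lemma 2.1.** *We have $\|\mathcal Lg\|_{L^2}\le C\|g\|_{L^2(I;H^{\sigma-1})}$.*

*Proof.* Fix $W=W_j$ and $v\in L^2(I;\mathbf C)$. Since $\int v(t)e^{-it\Lambda}W\,dt=\hat v(\Lambda)W$, the bounds (2.1) and (2.2) show that

$$
y(t)=\int_{t_-}^tv(\tau)e^{i(t-\tau)\Lambda}W\,d\tau
$$

satisfies $\sup_I\|y\|_{L^2}\le C\|v\|_{L^2}$. For smooth $b$ we have $(by)'=i\Lambda(by)+i[b,\Lambda]y+v\,bW$. Therefore

$$
\int_Iv(t)e^{-it\Lambda}(bW)\,dt=e^{-it_+\Lambda}\big(by(t_+)\big)-i\int_Ie^{-it\Lambda}[b,\Lambda]y\,dt .
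$$

By (A.1), this has $L^2$ norm at most $C\|b\|_{C^1}\|v\|_{L^2}$.

Using a partition of unity and Fourier series in charts, write $g_j$ as a finite sum of series $\sum_{n\in\mathbf Z^d}v_n(t)b_n(x)$ with $\|b_n\|_{C^1}\le C\langle n\rangle$. Since $\sigma-1>d/2+1$, the Cauchy–Schwarz inequality gives $\sum_n\langle n\rangle\|v_n\|_{L^2}\le C\|g_j\|_{L^2H^{\sigma-1}}$. The lemma follows by summation. $\square$

**Lemma 2.2.** *Let $a\in C(I;H^{\sigma-1})$ be real, with $a(t)\neq0$ for every $t$. Then, for all $v\in L^2(I;\mathbf R^q)$,*

$$
\|v\|_{L^2}\le C\big(\|\mathcal L(va)\|_{L^2}+\|v\|_{H^{-1}(\mathbf R)}\big). \tag{2.3}
$$

*Proof.* We claim that, if $v^n\rightharpoonup0$ in $L^2(I;\mathbf R^q)$, then

$$
\|\mathcal L(v^na)\|_{L^2}^2-\pi\sum_j\int_Iv_j^n(t)^2\Big(\int_Ma(t)^2d\mu_j\Big)dt\longrightarrow0. \tag{2.4}
$$

The inner integrals have a positive lower bound, because each $\mu_j$ has full support. A normalized sequence violating (2.3) would tend weakly to zero and contradict (2.4). So it suffices to prove the claim, which does not require $a(t)\ne0$.

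By Lemma 2.1 and uniform approximation, we may assume that $a=\sum_kc_k(t)e_k$ is a finite sum. For $\beta=(j,k)$, put $w_\beta=e_kW_j$ and $f_\beta^n=\widehat{c_kv^n_j}$. Then

$$
\mathcal L(v^na)=\sum_\beta f^n_\beta(\Lambda)w_\beta .
$$

The functions $f^n_\beta$ are bounded in $H^2(\mathbf R)$ and tend to zero pointwise.

Fix an integer $m$, and replace $f_\beta^n$ on each interval $J_l=[l/m,(l+1)/m)$ by its value at $l/m$. By (2.1), and (2.2) applied to the derivative, this changes $f^n_\beta(\Lambda)w_\beta$ by $O(1/m)$ in $L^2(M)$. It also changes $f_\beta^n$ by $O(1/m)$ in $L^2(\mathbf R)$. Both bounds are uniform in $n$.

By (1.3), as $l\to\infty$,

$$
m\langle\Pi_{J_l}w_\beta,\Pi_{J_l}w_{\beta'}\rangle\longrightarrow \Gamma_{\beta\beta'}:=\delta_{jj'}\int_M e_ke_{k'}\,d\mu_j .
$$

For fixed $m$, the sums $\sum_l|f^n_\beta(l/m)|^2$ are bounded, and each of their terms tends to zero as $n\to\infty$. Letting $n\to\infty$ and then $m\to\infty$, we obtain

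$$
\|\mathcal L(v^na)\|_{L^2}^2-\int_0^\infty\sum_{\beta,\beta'}\Gamma_{\beta\beta'}f^n_\beta\,\overline{f^n_{\beta'}}\,d\lambda\longrightarrow0 .
$$

The matrix $\Gamma$ is real and symmetric, and $f_\beta^n(-\lambda)=\overline{f^n_\beta(\lambda)}$. Hence the integrand is even, and Plancherel's formula gives (2.4). $\square$

Set $R_jb=\Lambda^\sigma(B_jb)-bW_j$. By (A.2), $R_j$ is bounded from $H^\sigma$ to $L^2$. The map $\mathcal J(\varphi_0,\varphi_1)=\Lambda^\sigma(\varphi_1+i\Lambda\varphi_0)$ is an isometry from $X^\sigma$ onto $L^2(M;\mathbf C)$, viewed as a real Hilbert space. If $\varphi''+\Lambda^2\varphi=B\cdot g+G$ on $I$, Duhamel's formula reads

$$
\Big[e^{-it\Lambda}\mathcal J\Phi(t)\Big]_{t_-}^{t_+}=\mathcal Lg+\int_Ie^{-it\Lambda}\Big(\sum_jR_jg_j+\Lambda^\sigma G\Big)dt. \tag{2.5}
$$

Put $\|g\|_*=\|g\|_{L^2(I;H^{\sigma-1})}+\|g\|_{L^1(I;H^\sigma)}$. Applying (2.5) and Lemma 2.1 on subintervals, we get

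$$
\sup_I\|\Phi\|_{X^\sigma}\le\|\Phi(t_-)\|_{X^\sigma}+C\|g\|_*+\|G\|_{L^1H^\sigma}, \tag{2.6}
$$

and $\Phi\in C(I;X^\sigma)$ whenever the right-hand side is finite.

**Proposition 2.3.** *Let $a\in C(I;H^\sigma)$ be real, with $a(t)\ne0$ for every $t$. There is $C>0$ such that every real solution of*

$$
\varphi''+\Lambda^2\varphi=B\cdot(va+g)+G,\qquad v\in L^2(I;\mathbf R^q),
$$

*satisfies*

$$
\|v\|_{L^2}+\sup_I\|\Phi\|_{X^\sigma}\le C\Big(\sum_\pm\|\Phi(t_\pm)\|_{X^\sigma}+\|g\|_*+\|G\|_{L^1H^\sigma}+\|v\|_{H^{-1}(\mathbf R)}\Big). \tag{2.7}
$$

*Proof.* The operator $v\mapsto\sum_j\int_Iv_j(t)e^{-it\Lambda}R_ja(t)\,dt$ is Hilbert–Schmidt, hence compact. For every $\varepsilon>0$, its value therefore has norm at most $\varepsilon\|v\|_{L^2}+C_\varepsilon\|v\|_{H^{-1}}$. Now (2.5) bounds $\mathcal L(va)$, then (2.3) bounds $v$, and finally (2.6) bounds $\Phi$. $\square$

### 2.2. Regularity of the control

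Consider a trajectory with $\Psi_0\ne0$ whose initial and final states lie in $X^{\sigma+1}$. Extend $u$ by zero. For small $\eta>0$, extend $\psi$ by the uncontrolled flow to $\tilde I=[-2\eta,T+2\eta]$, and set $I=[-\eta,T+\eta]$.

By Appendix A.1, $\psi$ is continuous in $H^\sigma$ and Lipschitz in $H^{\sigma-1}$. If $\psi(t_c)=0$, then $\partial_t\psi$ is continuous and nonzero at $t_c$. Such times are thus finite in number. After decreasing $\eta$, they all lie in $[0,T]$. Define

$$
p(t)=\prod_{\psi(t_c)=0}(t-t_c),\qquad a=\psi/p,\qquad h=pu .
$$

Then $a\in C(\tilde I;H^{\sigma-1})$, we have $a(t)\ne0$ for all $t$, and $\psi u=ha$. If $p\neq1$, partial fractions give

$$
a(t)=\sum_c\frac1{p'(t_c)}\int_0^1\partial_t\psi\big(t_c+\theta(t-t_c)\big)\,d\theta. \tag{2.8}
$$

Atoms of $u$ at the times $t_c$ have no effect on the trajectory, and we remove them.

**Proposition 2.4.** *After this removal, $u\in L^2$. Moreover $\Psi\in C(\tilde I;X^\sigma)$ and $a\in C(\tilde I;H^\sigma)$.*

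*Proof.* **Step 1: $h\in L^2$.** Formula (2.5) holds in $H^{-1}$ with the measure $g=\psi u$ and $G=K(\psi)$. Since $\psi\in C(I;H^\sigma)$, it shows that

$$
\ell:=\sum_j\int e^{-it\Lambda}\big(\psi(t)W_j\big)\,du_j(t)\in L^2(M;\mathbf C).
$$

Let $\chi_\varepsilon$ be a standard mollifier in time, supported in $[-\varepsilon,\varepsilon]$ with $\varepsilon<\eta$, and put $g_\varepsilon=\chi_\varepsilon*(\psi u)$. Then $\mathcal Lg_\varepsilon=\hat\chi(\varepsilon\Lambda)\ell$ is bounded in $L^2$. Furthermore,

$$
g_\varepsilon(t)-(\chi_\varepsilon*h)(t)\,a(t)=\int\chi_\varepsilon(t-\tau)\Big[\psi(\tau)-\psi(t)+\big(p(t)-p(\tau)\big)a(t)\Big]du(\tau).
$$

The bracket is $O(|t-\tau|)$ in $H^{\sigma-1}$. By Minkowski's inequality, the left-hand side is $O(\varepsilon^{1/2})$ in $L^2H^{\sigma-1}$. Finite measures belong to $H^{-1}(\mathbf R)$, so Lemmas 2.1 and 2.2 show that $\chi_\varepsilon*h$ is bounded in $L^2$. Thus $h\in L^2$, and $u=h/p\in L^1$.

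Now $\psi u=ha$ belongs to $L^1H^\sigma\cap L^2H^{\sigma-1}$. By (2.6), $\Psi\in C(\tilde I;X^\sigma)$, and then $a\in C(\tilde I;H^\sigma)$ by (2.8).

**Step 2: $h\in H^1$.** For $0<\varepsilon<\eta$, write $D_\varepsilon f=f(\cdot+\varepsilon)-f$. We apply (2.7) to $\varphi=D_\varepsilon\psi$, with

$$
v=D_\varepsilon h,\qquad g=D_\varepsilon h\,D_\varepsilon a+h\,D_\varepsilon a,\qquad G=D_\varepsilon K(\psi).
$$

The endpoint terms, $\|G\|_{L^1H^\sigma}$ and $\|v\|_{H^{-1}}$ are $O(\varepsilon)$. The first term of $g$ has norm $o(1)\|v\|_{L^2}$ and is absorbed. For the second, note that

$$
h\,D_\varepsilon a=u\,\big(D_\varepsilon\psi-(D_\varepsilon p)\,a(\cdot+\varepsilon)\big)
$$

is $O(\varepsilon)$ in $L^1H^\sigma$. Therefore

$$
\|D_\varepsilon h\|_{L^2}\le C\varepsilon+C\|h\,D_\varepsilon a\|_{L^2H^{\sigma-1}}. \tag{2.9}
$$

The equation gives $\partial_t^2\psi\in L^2(\tilde I;H^{\sigma-1})$. By (2.8) and Minkowski's inequality, $a\in H^1(\tilde I;H^{\sigma-1})$. Hence $\|D_\varepsilon a\|_{H^{\sigma-1}}$ is $O(\varepsilon^{1/2})$ in $L^\infty(I)$, $O(\varepsilon^{3/4})$ in $L^4(I)$, and $O(\varepsilon)$ in $L^2(I)$.

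We use these three bounds in turn in (2.9). The first gives $h\in H^{1/4}\subset L^4$. The second then gives $h\in H^{2/3}\subset L^\infty$. The third gives $h\in H^1$.

Since $h$ is continuous and $h/p\in L^1$, it vanishes at each $t_c$. Hardy's inequality yields $u=h/p\in L^2$. $\square$

### 2.3. Proof of the obstruction between analytic states

We prove Theorem 1.4. If $\Psi_0=0$, then $\psi=0$. Otherwise we keep the notation of Section 2.2, with $2\eta$ smaller than the radii of the discs in Definition 1.2. Superscripts in parentheses denote time derivatives.

**Step 1: smoothness.** We show by induction that $h\in H^n(\mathbf R)$ and $\Psi\in W^{n,\infty}(\tilde I;X^\sigma)$. Proposition 2.4 gives the case $n=0$.

Assume this for some $n$. Then $\psi$ and $K(\psi)$ belong to $W^{n+1,\infty}(\tilde I;H^\sigma)$, and $a\in W^{n,\infty}(\tilde I;H^\sigma)$ by (2.8). We have

$$
D_\varepsilon(ha)^{(n)}=\sum_{k=0}^n\binom nk\Big[D_\varepsilon h^{(k)}\,a^{(n-k)}(\cdot+\varepsilon)+h^{(k)}D_\varepsilon a^{(n-k)}\Big].
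$$

The induction hypothesis shows directly that all but two of these terms are $O(\varepsilon)$ in $L^2H^\sigma$.

The first exception is $D_\varepsilon h^{(n)}a(\cdot+\varepsilon)$. It equals $(D_\varepsilon h^{(n)})a$, up to an error of norm $o(1)\|D_\varepsilon h^{(n)}\|_{L^2}$. The second is

$$
hD_\varepsilon a^{(n)}=u\,\big(D_\varepsilon(pa^{(n)})-(D_\varepsilon p)\,a^{(n)}(\cdot+\varepsilon)\big).
$$

Here $pa^{(n)}=\psi^{(n)}-\sum_{k\ge1}\binom nkp^{(k)}a^{(n-k)}$ is Lipschitz in $H^\sigma$, and $u\in L^2$. So this term is $O(\varepsilon)$ in $L^2H^\sigma$ as well.

Applying (2.7) to $D_\varepsilon\psi^{(n)}$ gives

$$
\|D_\varepsilon h^{(n)}\|_{L^2}+\sup_I\|D_\varepsilon\Psi^{(n)}\|_{X^\sigma}\le C_n\varepsilon .
$$

Since $\Psi$ is smooth outside $[0,T]$, the induction is complete.

**Step 2: analyticity.** Define

$$
A_n=\frac{\|h^{(n)}\|_{L^2}+\sup_I\|\Psi^{(n)}\|_{X^\sigma}}{n!},\qquad
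\beta_n=\frac{\sup_I\|a^{(n)}\|_{H^\sigma}}{n!},\qquad
\kappa_n=\frac{\sup_I\|\partial_t^nK(\psi)\|_{H^\sigma}}{n!}.
$$

From now on, constants do not depend on $n$. For $n\ge1$,

$$
\beta_n\le CA_n\qquad\text{and}\qquad\beta_n\le\frac Cn(A_n+A_{n-1}). \tag{2.10}
$$

This is clear if $p=1$. Otherwise, differentiating (2.8) $n$ times produces a factor $\theta^n$, and gives $\beta_n\le CA_n/(n+1)$.

Apply (2.7) to $\psi^{(n)}$, with $v=h^{(n)}$. By Cauchy's estimates, the endpoint terms are at most $C_0^{n+1}n!$. Thus

$$
A_n\le C\Big(C_0^{n+1}+A_{n-1}+A_0\beta_n+\sum_{k=1}^{n-1}A_k\beta_{n-k}+\kappa_n\Big).
$$

We use the second bound of (2.10) in the term $A_0\beta_n$, and the first one in the sum. For all large $n$, we get

$$
A_n\le C\Big(C_0^{n+1}+A_{n-1}+\sum_{k=1}^{n-1}A_kA_{n-k}+\kappa_n\Big). \tag{2.11}
$$

We conclude by the method of majorants. Consider the formal series $A(z)=\sum_{n\ge1}A_nz^n$. If $K(z)=\sum_mk_mz^m$, set $\tilde K(z)=\sum_m|k_m|(C_\sigma z)^m$, where $C_\sigma\ge1$ is an algebra constant for $H^\sigma$. This function is entire. For $k\ge1$ we have $\|\psi^{(k)}\|_{H^\sigma}\le k!\,A_{k-1}$. By the Leibniz rule, $\kappa_n$ is at most the coefficient of $z^n$ in $\tilde K(A_0+z(A_0+A(z)))$.

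By (2.11), $A(z)$ is therefore majorized coefficientwise by $H(z,A(z))$, where

$$
H(z,w)=P(z)+C\Big[z(A_0+w)+w^2+\tilde K\big(A_0+z(A_0+w)\big)-\tilde K(A_0)\Big].
$$

Here $P$ is a convergent series with nonnegative coefficients and $P(0)=0$. It accounts for the terms $C_0^{n+1}$ and for finitely many small values of $n$.

The function $H$ is analytic near the origin and has nonnegative coefficients, and $H(0,0)=\partial_wH(0,0)=0$. The implicit function theorem gives an analytic solution of $w=H(z,w)$ with $w(0)=0$. The coefficient of $z^n$ in $H(z,A(z))$ involves only $A_1,\dots,A_{n-1}$. By induction, $w$ majorizes $A$.

Hence $\|h^{(n)}\|_{L^2}\le C^{n+1}n!$, and $h$ is real-analytic on $I$. Since $h$ vanishes for $t<0$, it is zero, and so is $\psi u=ha$. The original control is thus carried by the finite set $\{t_c\}$, and it vanishes if it belongs to $L^1$. $\square$

### 2.4. A compactness result

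The next lemma is the classical argument of [BMS], written for measures.

**Lemma 2.5.** *Let $s>d/2$, $B^k\to B$ in $(H^s)^q$, and $\Psi_0^k\to\Psi_0$ in $X^s$. Let $\psi^k$ be corresponding trajectories, such that $T_k$, $|u^k|([0,T_k])$ and $\sup\|\psi^k\|_{H^s}$ are at most $n$. Extend $\psi^k$ to $[0,n]$ by its final value.*

*Along a subsequence, $T_k\to T$, $u^k\to u$ weakly as measures, and $\psi^k\to\psi$ in $C([0,n];H^s)$. The limit is a trajectory for $(B,\Psi_0,u)$ on $[0,T]$, it satisfies the same bounds, and the final states converge in $\mathcal D'(M)^2$ to its final state.*

*Proof.* By (1.2), the $\psi^k$ are bounded in $H^{s+1}$ and uniformly Lipschitz in $H^s$, and their final states are bounded in $X^s$. The Ascoli and Banach–Alaoglu theorems provide the subsequence.

Test (1.2) against $e_l$. The kernel $\mathbf 1_{\tau\le t}\sin((t-\tau)\lambda_l)$ is continuous in $\tau$, so we can pass to the limit. The final velocity involves the kernel $\cos((T_k-\tau)\lambda_l)$ on the whole support of $u^k$, so it passes to the limit too. $\square$

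Taking $B$ and $\Psi_0$ fixed, we see that $\mathcal A(\Psi_0)\cap Y$ is a countable union of closed sets in any Fréchet space $Y\hookrightarrow\mathcal D'(M)^2$. Consequently,

$$
\text{if }\mathcal A(\Psi_0)\cap Y\text{ is not meager in }Y,\text{ it contains a nonempty open subset of }Y. \tag{2.12}
$$

### 2.5. Proof of the topological obstruction

We prove Theorem 1.5. We may assume $\Psi_0\ne0$. Suppose that the conclusion fails. By (2.12) and the density assumption, $\mathcal A(\Psi_0)$ contains a nonempty open subset of the Fréchet space $Y'=Y\cap X^{\sigma+1}$. By Proposition 2.4, every point of this open set is reached with an $L^2$ control.

Let $\Xi$ be the set of trajectories $\xi$ from $\Psi_0$ with an $L^2$ control and a final state $E(\xi)\in X^{\sigma+1}$. Associate $p$ and $a$ with $\xi$ as in Section 2.2, and redefine $a(t)=a(T)$ for $t\ge T$. Give $\Xi$ the topology induced by

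$$
\xi\mapsto(T,u,p,a,E(\xi))\in\mathbf R\times L^2(\mathbf R_+)^q\times\Big(\bigsqcup_r\mathbf R^r\Big)\times C([0,\infty];H^\sigma)\times X^{\sigma+1},
$$

where a monic polynomial of degree $r$ is identified with a point of $\mathbf R^r$. This topology is separable and metrizable, so every open cover of $\Xi$ has a countable subcover. The next proposition therefore contradicts Baire's theorem in $Y'$, and completes the proof.

**Proposition 2.6.** *Every $\xi_*\in\Xi$ has a neighborhood $\mathcal N$ such that $E(\mathcal N)\cap Y'$ is nowhere dense in $Y'$.*

*Proof.* **Step 1: the linearized map.** Let $I=[0,T_*+1]$. Given $V\in L^1(I;H^\sigma)$, $u,v\in L^2(I;\mathbf R^q)$ and $a\in C(I;H^\sigma)$, solve

$$
w''+\Lambda^2w=Vw+B\cdot(uw+va),\qquad w(0)=w'(0)=0 .
$$

Let $\mathcal M[V,u,a]v$ be the value of $e^{-it\Lambda}\mathcal J(w,w')$ at $t=T_*+1$. Applying (2.6) on subintervals where the norms of $V$ and $u$ are small, we see that this problem is well posed in $C(I;X^\sigma)$. The same estimate shows that the bounded operator $\mathcal M[V,u,a]$ depends continuously on $(V,u,a)$ in operator norm.

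Let $\mathcal M_*=\mathcal M[V_*,u_*,a_*]$, with $V_*=\mathbf 1_{[0,T_*]}K'(\psi_*)$. By Ascoli's theorem, $v\mapsto w$ is compact with values in $C(I;H^\sigma)$. So (2.5) shows that $\mathcal M_*$ differs from $v\mapsto\mathcal L(va_*)$ by a compact operator. By (2.3), $\mathcal M_*$ has a finite-dimensional kernel and a closed range $\mathcal R$. If $\pi_*$ is the orthogonal projection onto the kernel, then

$$
\|v\|\le C_1\big(\|\mathcal M_*v\|+\|\pi_*v\|\big). \tag{2.13}
$$

We claim that $\mathcal R$ has infinite codimension. Let $Q$ be a bounded operator such that $\mathcal M_*Q$ is the orthogonal projection onto $\mathcal R$. Take an orthonormal sequence $(v^n)$ in $L^2([T_*+1,T_*+2];\mathbf R^q)$, and put $z_n=\mathcal L(v^na_*)$, with $\mathcal L$ now defined on $[0,T_*+2]$. Both $z_n$ and $Qz_n$ tend weakly to zero.

If the codimension were finite, we would have $z_n-\mathcal M_*Qz_n\to0$, and hence $\mathcal L((v^n-Qz_n)a_*)\to0$. But $v^n-Qz_n$ tends weakly to zero, and has norm at least $1$ because its two terms live on disjoint intervals. This contradicts (2.3).

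**Step 2: comparison of two trajectories.** Let $\xi_1,\xi_2$ be close to $\xi_*$, with $T_1\le T_2$, and put $y=E(\xi_2)-E(\xi_1)$. Continue $\psi_1$ without control up to time $T_2$. This moves its final state by $O(T_2-T_1)$ in $X^\sigma$.

On $[0,T_2]$, the difference $w=\psi_2-\psi_1$ solves the problem of Step 1 with

$$
V=\mathbf 1_{[0,T_2]}\int_0^1K'(\psi_1+\theta w)\,d\theta,\qquad u=u_1,\qquad a=a_2,\qquad v=p_2(u_2-u_1).
$$

The corresponding operator $\mathcal M$ tends to $\mathcal M_*$ as $\xi_1,\xi_2\to\xi_*$. Since $V$, $u$ and $v$ vanish after $T_2$,

$$
\mathcal Mv=e^{-iT_2\Lambda}\mathcal Jy+O(T_2-T_1).
$$

Let $\Theta(\xi)\in\mathbf R^m$ be the list made of $T$ and of the numbers $\langle u,t^l\zeta\rangle$, where $0\le l\le\deg p_*$ and $\zeta$ runs over a basis of $\ker\mathcal M_*$. Then $\|\pi_*v\|\le C|\Theta(\xi_2)-\Theta(\xi_1)|$.

Suppose that $\|\mathcal M-\mathcal M_*\|\le\varepsilon\le1/(2C_1)$. By (2.13),

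$$
\operatorname{dist}(\mathcal Mv,\mathcal R)\le\varepsilon\|v\|\le2C_1\varepsilon\big(\|\mathcal Mv\|+\|\pi_*v\|\big).
$$

Hence, on a neighborhood $\mathcal N$ of $\xi_*$ depending on $\varepsilon$,

$$
\operatorname{dist}\big(e^{-i\max(T_1,T_2)\Lambda}\mathcal Jy,\mathcal R\big)\le2C_1\varepsilon\|y\|_{X^\sigma}+C|\Theta(\xi_2)-\Theta(\xi_1)|. \tag{2.14}
$$

**Step 3: counting dimensions.** Since $\mathcal P$ is dense in $X^\sigma$ and $\mathcal R$ is closed with infinite codimension, there is a subspace $\mathcal P_0\subset\mathcal P$ of dimension $m+1$ such that $(e^{-iT_*\Lambda}\mathcal J\mathcal P_0)\cap\mathcal R=\{0\}$. For some $c>0$ and all $T$ near $T_*$,

$$
\operatorname{dist}(e^{-iT\Lambda}\mathcal Jy,\mathcal R)\ge2c\|y\|_{X^\sigma},\qquad y\in\mathcal P_0 .
$$

Choose $\varepsilon$ with $2C_1\varepsilon\le\min(c,1)$, and shrink $\mathcal N$ accordingly.

Let $\Sigma$ be the closure of $E(\mathcal N)$ in $X^\sigma$. For each $z\in\Sigma$, choose $\xi_n\in\mathcal N$ such that $E(\xi_n)\to z$ and the bounded sequence $\Theta(\xi_n)$ converges. Call its limit $\Theta(z)$. Passing to the limit in (2.14) gives

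$$
c\|z_2-z_1\|_{X^\sigma}\le C|\Theta(z_2)-\Theta(z_1)|\qquad\text{if }z_1,z_2\in\Sigma\text{ and }z_2-z_1\in\mathcal P_0 .
$$

The intersection of $\Sigma$ with a translate of $\mathcal P_0$ is thus a Lipschitz image of a subset of $\mathbf R^m$. It has empty interior in that translate, which has dimension $m+1$. As $\mathcal P_0\subset Y'$, the closed set $\Sigma\cap Y'$ has empty interior in $Y'$. $\square$

## 3. Applications

We begin with an observation. Put $\Lambda_0=\Lambda^{-(d-1)/2}$, and suppose that $W_j-\Lambda_0\nu_j\in L^2$ for some $\nu_j\in H^{-(d+1)/2}$. For smooth $b$, the commutator $[b,\Lambda_0]$ has order $-(d+1)/2$, so

$$
bW_j-\Lambda_0(b\nu_j)\in L^2 .
$$

Since $\Pi_{N+J}z\to0$ for every $z\in L^2$, it suffices to check (1.3) with $\Lambda_0(e_k\nu_j)$ in place of $e_kW_j$.

### 3.1. Random potentials

We prove Theorem 1.6 (i). The observation applies with $\nu_j=\varepsilon\sum_k\gamma_{j,k}e_k$, which belongs almost surely to $H^{-(d+1)/2}$ because $\sum_k\lambda_k^{-d-1}<\infty$. Fix $J$ and smooth real functions $b_1,\dots,b_q$. Set

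$$
Q_N=\Big\|\Pi_{N+J}\Lambda_0\sum_jb_j\nu_j\Big\|_{L^2}^2 .
$$

The Weyl law (A.3) gives

$$
\mathbf E\,Q_N=\varepsilon^2\sum_{\lambda_k\in N+J}\lambda_k^{1-d}\int_M\Big(\sum_jb_j^2\Big)e_k^2\,dx\longrightarrow\varepsilon^2c_d\,|J|\sum_j\int_Mb_j^2\,dx,
$$

where $c_d=d\,\omega_d(2\pi)^{-d}$ and $\omega_d$ is the volume of the unit ball of $\mathbf R^d$.

Now $Q_N$ is the squared norm of a centered Gaussian vector whose covariance has norm at most $CN^{1-d}$. It therefore has the law of $\sum_i\rho_i\gamma_i^2$, with independent standard Gaussian variables $\gamma_i$, $0\le\rho_i\le CN^{1-d}$ and $\sum_i\rho_i\le C$. Consequently,

$$
\mathbf E\,|Q_N-\mathbf EQ_N|^4\le C\Big(\sum_i\rho_i^2\Big)^2\le CN^{2-2d}.
$$

This is summable since $d\ge2$, so $Q_N-\mathbf EQ_N\to0$ almost surely.

Apply this to the countably many intervals $J$ with rational endpoints, and to all finite rational combinations $b_j$ of eigenfunctions. Polarization gives (1.3), with $\mu_j=\varepsilon^2c_d\,dx$. $\square$

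### 3.2. An explicit potential on the torus

**Proposition 3.1.** *Let $M=\mathbf R^d/2\pi\mathbf Z^d$ with $d\geq2$, let $\alpha>d+3/2$, and let $(x_n)_{n\ge1}$ be a dense sequence of distinct points. The potential*

$$
B(x)=\sum_{n\ge1}2^{-n}\sum_{k\in\mathbf Z^d}\frac{\cos\big(k\cdot(x-x_n)\big)}{(1+|k|^2)^{\alpha/2}}
$$

*is diffuse of order $\alpha-(d-1)/2$.*

*Proof.* The observation applies with $\nu=(2\pi)^d\sum_n2^{-n}\delta_{x_n}$. For smooth real $b$ and $\tilde b$,

$$
\big\langle\Pi_{N+J}\Lambda_0(b\nu),\Pi_{N+J}\Lambda_0(\tilde b\nu)\big\rangle=(2\pi)^d\sum_{n,m}2^{-n-m}b(x_n)\tilde b(x_m)\sum_{\langle k\rangle\in N+J}\langle k\rangle^{1-d}e^{ik\cdot(x_m-x_n)} .
$$

By (A.4), the last sum is uniformly bounded and tends to $d\,\omega_d|J|\delta_{nm}$. Dominated convergence gives (1.3), where $\mu$ is a positive multiple of $\sum_n4^{-n}\delta_{x_n}$. This measure has full support. $\square$

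### 3.3. Generic smooth potentials

*Proof of Theorem 1.6 (ii).* Fix $s>d/2$. Let $\mathcal B_n$ be the set of those $B\in(H^s)^q$ which admit a trajectory with the following properties:

- $T$, $|u|([0,T])$ and $\sup\|\psi\|_{H^s}$ are at most $n$;
- both end states are analytic, with holomorphic solutions bounded by $n$ in $H^s$ on the disc of radius $1/n$;
- $\|\int t^l\psi(t)\,du_j(t)\|_{L^2}\ge1/n$ for some $j$ and some $l\le n$.

A nonzero compactly supported measure has a nonzero moment. So, if $B\notin\bigcup_n\mathcal B_n$, every trajectory between analytic states satisfies $\psi u_j=0$. If $\Psi_0\ne0$, then $\psi(t)=0$ at finitely many times only, and an $L^1$ control must vanish. It remains to show that $\mathcal B_n\cap C^\infty(M)^q$ is closed and nowhere dense in $C^\infty(M)^q$.

The set $\mathcal B_n$ is closed in $(H^s)^q$. Indeed, let $B^k\in\mathcal B_n$ converge to $B$. By the equation and Cauchy's estimates, the associated holomorphic solutions are locally bounded in $H^{s+2}$. By the Rellich and Montel theorems, subsequences converge locally uniformly in $H^{s+1}$. The end states thus converge in $X^s$ to analytic states satisfying the same bounds. Lemma 2.5 provides a limit trajectory joining them, and the third property passes to the limit.

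Now let $B^0\in C^\infty(M)^q$ and $r\ge s$. By part (i), there is a diffuse family $G$ of some order $\sigma>r+1$. For every $\varepsilon\ne0$, the family $B^0+\varepsilon G$ is diffuse as well. By Theorem 1.4, it lies outside $\mathcal B_n$. Since $\mathcal B_n$ is closed in $(H^s)^q$, so do its spectral truncations of high enough order. These are smooth, and they are arbitrarily close to $B^0$ in $H^r$ when $\varepsilon$ is small. As $r$ is arbitrary, the complement of $\mathcal B_n$ is dense in $C^\infty(M)^q$. $\square$

*Proof of Theorem 1.6 (iii).* Suppose that $\mathcal A(\Psi_0)\cap Y$ is not meager. By (2.12) and the density of $\mathcal P$, it contains a nonempty open subset of an affine plane of $\mathcal P$. All these states are analytic. By part (ii), they lie on the uncontrolled orbit of $\Psi_0$. This orbit is a $C^1$ curve in $X^s$, and cannot cover an open subset of a plane. $\square$

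### 3.4. The Sine-Gordon and cubic wave equations

Let $B$ be diffuse, or generic in the sense of Theorem 1.6 (ii) on an aperiodic manifold.

For the Sine-Gordon equation, $F(\psi)=\sin\psi$, the constants $k\pi$ are equilibria. No control joins two of them, and no trajectory returns to one of them after leaving it.

For the cubic equation in dimension $3$, $F(\psi)=m\psi+\psi^3$, we have $\|\psi^3\|_{H^1}\le C\|\psi\|_{H^1}^2\|\psi\|_{H^2}$. A finite-energy solution with smooth initial data and an $L^1$ control therefore stays in $H^2\times H^1$, and is a trajectory in our sense. On the flat torus, for instance, no nonzero $L^1$ control steers a nonzero pair of trigonometric polynomials to a pair of real-analytic functions.

## Appendix A. Classical facts

### A.1. Trajectories

Let $s>d/2$, so that $H^s$ is an algebra. Suppose that $B\in(H^s)^q$ and $\Psi_0\in X^s$. Each use of (1.2) gains one derivative, until $\psi\in C([0,T];H^{s+1})$. The derivative $\partial_t\psi$ is then bounded in $H^s$ and has one-sided limits. Its jump at time $t$ is $\sum_ju_j(\{t\})B_j\psi(t)$.

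Since $\|S(t)\|_{H^s\to H^s}\le|t|$, a contraction argument gives uniqueness in both time directions. As $K(0)=0$, a trajectory with $\Psi_0\neq0$ never passes through the zero state.

For $u=0$, data in $X^{s+1}$ give a local solution $\Psi$ which is continuous in $X^{s+1}$ and of class $C^1$ in $X^s$. Its existence time and bounds depend only on the norm of the data.

### A.2. Commutator estimates

The Calderón and Kato–Ponce estimates for pseudodifferential operators [Ta, Section 3.6] give, for $\sigma>0$,

$$
\|[b,\Lambda]f\|_{L^2}\le C\|b\|_{C^1}\|f\|_{L^2}, \tag{A.1}
$$

$$
\|\Lambda^\sigma(bf)-b\Lambda^\sigma f\|_{L^2}\le C\big(\|b\|_{C^1}\|f\|_{H^{\sigma-1}}+\|b\|_{H^\sigma}\|f\|_{L^\infty}\big). \tag{A.2}
$$

### A.3. Weyl laws

If $M$ is aperiodic and $b\in C^\infty(M)$, then

$$
\sum_{\lambda_k\le\lambda}\int_Mb\,e_k^2\,dx=\frac{\omega_d\lambda^d}{(2\pi)^d}\int_Mb\,dx+o(\lambda^{d-1}). \tag{A.3}
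$$

For $b=1$ this is the theorem of Duistermaat and Guillemin [DG]. For the weighted form, see [Hö, Section 29.1] and [SV, Chapter 1].

For $d\ge2$ and fixed $z\in\mathbf R^d/2\pi\mathbf Z^d$,

$$
\sum_{|k|\le R}e^{ik\cdot z}=\omega_dR^d\,\mathbf 1_{z=0}+o(R^{d-1}). \tag{A.4}
$$

To see this, mollify the indicator of the ball at a fixed scale $\varepsilon$. By Poisson summation, the smoothed sum equals the main term plus $O_{\varepsilon,z}(R^{(d-1)/2})$. The error due to smoothing is at most the number of lattice points within distance $\varepsilon$ of the sphere. The smoothed formula with $z=0$ and radii $R\pm2\varepsilon$ bounds this number by $C\varepsilon R^{d-1}+O_\varepsilon(R^{(d-1)/2})$. Let $R\to\infty$, and then $\varepsilon\to0$.
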